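# Mixture Denoisers Are Worth One Step: Limits of Distillation through Dimensional Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models need many sampling steps because each step treats the dimensions as independent. A common remedy, used in Di4C and its successors, lets a student model mix product distributions through a small shared latent variable. It has been unclear how many steps such a student can save. In this paper, we compare an arbitrary mixture student with the undistilled exact teacher on the same, arbitrary, data distribution. For masked diffusion with $D$ tokens and vocabulary size $V$, we prove two laws. (i) The teacher with $N+1$ steps matches the KL error of every $N$-step student with $K$ components, up to $\sqrt{2D\log K\log V}$. The constant is optimal. Per token, a subexponential mixture is therefore worth at most *one step*. (ii) When the error of the whole sequence must be small, the teacher needs only $O(N^2\log K\log D)$ steps, in KL divergence or in total variation. An explicit distribution attains this *quadratic* gap against every unmasking planner. We also extend both laws, in KL divergence, to every time-homogeneous factorized forward process.

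## 1 Introduction

Discrete diffusion models (J. Austin et al., 2021; Campbell et al., 2022; Sahoo et al., 2024) generate many tokens per network evaluation. Their denoisers are product distributions, so tokens generated together are independent. The resulting error disappears only when the steps are short.

Hayakawa et al. (2025) proposed Di4C, which distills a product teacher into a *mixture* of products indexed by a latent variable $\lambda$. They showed that mixtures can represent any distribution, and that their losses control the error of a one-step student. In experiments, the number of steps fell by a factor of about two. They left this gap open and pointed to the architecture for $\lambda$ and to iterated training as possible remedies. Several later models use a shared latent variable in the same way (Xie et al., 2025; Zhang et al., 2025; Ahmed et al., 2026).

Existing theory leaves room for very large gains. One latent bit can remove $(D-1)\log2$ nats of error, as happens for a string of $D$ equal bits. Moreover, the student draws a new latent variable at every step, and its meaning can depend on everything generated so far. One might expect such a gain at every step.

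In this paper, we show that the gain can be collected only once. Our key observation is that a few randomly placed tokens predict the others almost as well as *any* latent variable of low information. The same tokens work for all the latent variables that the student will later choose. Our contributions are as follows.

**One-step law:** In Theorem 1, we show that the teacher with one extra step matches every mixture student, up to an explicit term of order $\sqrt D$. No assumption is made on the data, the architecture, or the training of the student.

**Quadratic law:** In Theorem 2, we remove the $\sqrt D$ term at the cost of squaring the number of steps. Every step lower bound for product samplers thus gives one for mixtures. Theorem 3 extends both laws to arbitrary rate matrices, including uniform and discretized Gaussian diffusion.

**Optimality:** The constant in the first law cannot be improved (Proposition 2). The second law is tight up to logarithms: there is a distribution that a mixture samples in fewer than $\sqrt D$ steps, while the teacher needs $\Omega(D)$ steps under every planner (Theorem 4).

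Section 2 gives the setting, and Section 3 explains the central idea. Section 4 states the main results, and Section 5 gives the extremal examples. We discuss related work in Section 6 and limitations in Section 7. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Masked diffusion samplers

Let $X=(X^d)_{d=1}^D\sim q$ take values in $\mathcal S^D$, and let $V=|\mathcal S|\ge2$. Logarithms are natural. The conditional total correlation of a random vector $\xi$ is $\mathrm{TC}(\xi|W)=\sum_dH(\xi^d|W)-H(\xi|W)$.

An $N$-step *planner* has a random seed $\omega$, independent of $X$. At step $n$, it selects a block $B_n$ of masked positions as a function of the history
$$W_n=(\omega,X^{B_1},\dots,X^{B_{n-1}}).$$
The blocks may be empty, and they partition $\{1,\dots,D\}$. A denoiser $p_n(\cdot|W_n)$ fills the block. For a fixed seed, the output law is $p^\omega=\prod_np_n$. The *error* of the sampler is
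$$\mathcal E=\mathbb E_\omega D_{\rm KL}(q\,\|\,p^\omega)=\sum_{n=1}^N\ell_n-H(X),\qquad \ell_n=\mathbb E[-\log p_n(X^{B_n}|W_n)].\tag{1}$$
For a deterministic planner, this is exactly the KL error of the output. For a random planner, it is the usual upper bound given by the $N$-step evidence lower bound (Ben-Hamu et al., 2025; Chen et al., 2025).

The *analytical planner* with nodes $0=a_0\le\dots\le a_N=1$ puts each position in $B_n$ independently with probability $w_n=a_n-a_{n-1}$. This is the standard masked diffusion sampler, with time measured by the revealed fraction.

The *teacher* fills each position of a block independently from its exact conditional law under $q$ given the revealed tokens. At contexts of probability zero, it uses the uniform law. Let $\xi_n^d=X^d$ if $d\in B_n$, and $\xi_n^d=\bot$ otherwise. The teacher's loss at step $n$ is then $\sum_dH(\xi_n^d|W_n)$.

### 2.2 Mixture students

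A *student* uses denoisers of the form
$$p_n(x^{B_n}|W_n)=\mathbb E_{\lambda\sim\pi_n(\cdot|W_n)}\prod_{d\in B_n}p_n^d(x^d|W_n;\lambda).$$
The components may depend on the block. This includes every mixture of product transition kernels: conditioning such a kernel on the revealed set gives a mixture with no more components, and does not increase the loss.

Draw $Z_n$ from an encoder $e_n(\cdot|W_n,X^{B_n})$, which by default is the student's own posterior for $\lambda$. For the default encoder,
$$\ell_n=\mathbb E\Big[-\sum_{d\in B_n}\log p^d_n(X^d|W_n;Z_n)\Big]+\mathbb E\,D_{\rm KL}(e_n\|\pi_n).\tag{2}$$
For any other encoder, we take the variational loss (2) as the definition of $\ell_n$, and put $\mathcal E=\sum_n\ell_n-H(X)$. We measure the size of the latent variables by
$$I_n=I(Z_n;X|W_n)=I(Z_n;\xi_n|W_n),\qquad \kappa=\max_nI_n,\qquad R=\sum_nI_n\le N\kappa.$$
This covers the following cases.

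- A mixture with $K$ components has $\kappa\le\log K$. A scalar $\lambda$ stored in 32 bits has $\kappa\le32\log2$.
- Suppose that $\lambda\in[0,1]^k$ and each log-probability is $G$-Lipschitz in $\lambda$ for the sup norm. Rounding $\lambda$ gives $\kappa\le k\log\lceil GD\rceil$ and changes $\mathcal E$ by at most one nat.
- For a variational student, $I_n$ is at most the KL term in (2).
- Di4C estimates likelihoods with $L$ Monte Carlo samples of $\lambda$. If these samples are placed in the seed, the estimated loss is that of an $L$-component mixture.

## 3 Pinning for replacing latent variables

### 3.1 Latent variables only help by sharpening marginals

Put $c_n=\sum_dH(\xi_n^d|W_n,Z_n)$. The next bound is standard. For finite mixtures, it appears in Ahmed et al. (2026, Theorem 1).

**Lemma 1.** *We have $\ell_n\ge c_n+I_n$. Equivalently, $\ell_n-H(\xi_n|W_n)\ge\mathrm{TC}(\xi_n|W_n,Z_n)$.*

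*Proof.* The first term of (2) is a sum of cross entropies, so it is at least $c_n$. The second is at least $I_n$, with equality when $\pi_n$ is the law of $Z_n$ given $W_n$. For the second form, use $H(\xi_n|W_n)=H(\xi_n|W_n,Z_n)+I_n$. ∎

### 3.2 Random tokens sharpen them almost as much

Let $\xi$ be a finitely valued random vector. Its *pinning at rate $u$* is the vector $Y_u$ that shows each $\xi^d$ with probability $u$ and erases it otherwise, independently of everything else. We write $Y_u^{\setminus d}$ for $Y_u$ without its $d$-th entry. We use a form of the area theorem of coding theory (Méasson et al., 2008; Montanari, 2008).

**Lemma 2.** *For any $W$ and $Z$, let $i(u)=\sum_dI(Z;\xi^d|W,Y_u^{\setminus d})$. Then $\int_0^1i(u)\,du=I(Z;\xi|W)$.*

*Proof.* Give coordinate $d$ its own rate $u_d$. Then $I(Z;Y|W)$ is affine in $u_d$, with slope $I(Z;\xi^d|W,Y^{\setminus d})$. Integrate its derivative along the diagonal. ∎

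We combine this with the elementary inequality
$$H(\xi^d|W,Y)\le H(\xi^d|W,Z)+I(Z;\xi^d|W,Y),\tag{3}$$
which holds for any $Y$. Averaged over $u\in[0,\delta]$, pinning therefore lowers the marginal entropies as much as $Z$ does, up to a total of $I(Z;\xi|W)/\delta$. The pinning is chosen without knowing $Z$, so one pinning can replace many latent variables.

## 4 Theoretical analysis

Throughout this section, $q$ is arbitrary. For an $N$-step student with $K$ components, our results informally read
$$\mathcal E(\text{teacher},\,N+1\text{ steps})\le\mathcal E(\text{student})+O\big(\sqrt{D\log K}\big),$$
$$\mathcal E\big(\text{teacher},\,\tilde O(N^2\log K/\epsilon)\text{ steps}\big)\le\mathcal E(\text{student})+\epsilon.$$

### 4.1 One extra step can replace the mixture

Let $\Delta=\sum_dI(X^d;X^{\setminus d})\le D\log V$.

**Theorem 1 (Mixtures are worth one step).** *Consider any $N$-step student with error $\mathcal E$.*

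*(a) Suppose it uses the analytical planner with nodes $a_n$. For some $\delta\ge0$, the analytical teacher with the $N+1$ steps given by the nodes*
$$0,\ \min(1,a_0+\delta),\ \dots,\ \min(1,a_{N-1}+\delta),\ 1$$
*has error at most $\mathcal E+\sqrt{2\kappa\Delta}$.*

*(b) For an arbitrary student planner, the teacher with some deterministic $(N+1)$-step planner has error at most $\mathcal E+\sqrt{2RD\log V}$.*

*Proof (sketch).* In (b), the teacher first reveals a small random fraction of all positions and then follows the student's planner. By Section 3, these tokens replace all of $Z_1,\dots,Z_N$. In (a), the shift makes each step supply the pinned tokens for the next one, and the costs telescope. See Appendix A.1. ∎

Fix $V$ and suppose that $\log K=o(D)$. By (a), no student improves on the teacher with one more step by a constant per token. This holds for every $N$ and after any number of distillation rounds. The extra step cannot be omitted, as $D$ equal bits show for $N=1$.

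Once some tokens are visible, a moderately large mixture gains little even without a shift. The next statement concerns the prediction of all masked tokens at once, which is what Di4C trains.

**Proposition 1.** *Suppose each token is revealed independently with probability $a\in(0,1)$. In predicting all the masked tokens, a student with latent information $\kappa$ improves on the teacher's loss by at most*
$$(2/a)^{1/4}D^{3/4}\sqrt{\kappa\log V}.$$

The proof is in Appendix A.2. For fixed $a$ and $V$, a constant gain per token thus requires $e^{\Omega(\sqrt D)}$ components.

### 4.2 The speed-up is at most quadratic

An excess of order $\sqrt D$ is too large if the whole sequence must be accurate. The next theorem treats that regime.

**Theorem 2 (The teacher needs at most quadratically many steps).** *Consider any $N$-step student with any planner. Let $\epsilon\in(0,1]$ and*
$$N'=6N(1+R/\epsilon)\log(D+1).$$

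*(a) The teacher with some deterministic planner of at most $N'$ steps has error at most $\mathcal E+\epsilon$.*

*(b) Suppose the student has $K$ components and $\mathbb E_\omega d_{\rm TV}(q,p^\omega)\le\epsilon$. Define $N'$ with $N\log K$ in place of $R$. The teacher with some deterministic planner of at most $N'$ steps has total variation error at most $32\sqrt\epsilon$.*

*Proof (sketch).* The teacher reveals each block in random order, in pieces of slowly growing size. This loses only a small fraction of $I_n$. For (b), we apply this to the student's own output law. A stopping argument then transfers the conclusion to the conditionals of $q$. See Appendices A.3 and A.4. ∎

The case $N=1$ bears on Theorem 2 of Hayakawa et al. (2025). If a one-step $K$-component student is close to the data, then the teacher was already accurate with $O(\log K\log D)$ steps, for fixed accuracy.

The theorem also transfers lower bounds. Wen et al. (2026, Theorems 13 and 14) prove that, at any fixed KL error, the teacher needs $\Omega(D)$ steps for a uniform random permutation under every deterministic planner. Hence every student with $K\ge2$ components needs $\Omega(\sqrt{D/(\log K\log D)})$ steps.

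### 4.3 Both laws hold for other forward processes

Let the coordinates of $(X_t)_{0\le t\le T}$ evolve independently with a rate matrix $Q$, starting from $X_0\sim q$. A scalar noise schedule can be absorbed into the time. As in Theorem 1 of Hayakawa et al. (2025), samplers start from the law of $X_T$.

A student step from $t$ to $s<t$ is a mixture of products. We define its loss $\ell$ and information $I$ as in Section 2.2, with history $X_t$ and target $X_s$. Its error is $\ell-H(X_s|X_t)$, and $\mathcal E$ is the sum over the steps. With the default encoder, $\mathcal E$ is the KL divergence between the true and generated paths. The teacher is the analytical sampler, which uses the exact marginals of $X_s$ given $X_t$. Its step error is $\mathrm{TC}(X_s|X_t)$.

**Theorem 3 (Arbitrary rate matrices).** *There are $C,c>0$, depending only on $Q$ and $T$, such that the following holds for every $D$, every $q$, and every $N$-step student.*

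*(a) The teacher with at most $N+1$ steps achieves error at most $\mathcal E+CND(\kappa/D)^c$.*

*(b) For $\epsilon\in(0,1]$, the teacher with at most $CN(1+R/\epsilon)\log(2DN/\epsilon)$ steps achieves error at most $\mathcal E+\epsilon$.*

*Proof (sketch).* Exact pinning is no longer available. Instead, we consider the rate at which one coordinate reveals information about the latent variable. We prove that its logarithm is Lipschitz in a suitable time variable, uniformly over the data. The information gained in a short interval then controls the rest of the step. See Appendix B. ∎

The matrix $Q$ need not be irreducible or reversible.

## 5 Examples attaining the bounds

Both examples use Reed–Solomon codes, which Chen et al. (2025) used to prove query lower bounds for masked diffusion. The proofs are in Appendix C.

### 5.1 The constant in the one-step law

**Proposition 2.** *There are distributions, with $D,V\to\infty$, that a one-step $K$-component student samples exactly, while every two-step teacher has error at least $(1-o(1))\sqrt{2D\log K\log V}$.*

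Thus $\sqrt2$ is the best universal constant in both parts of Theorem 1.

### 5.2 A quadratic speed-up

**Theorem 4 (The quadratic gap occurs).** *For infinitely many $D$, there is a distribution $q$ with $V\le D^2$ and the following properties.*

*(a) A student with $N\le\sqrt D$ steps and $\log K=O(\log^4D)$ has error $o(1)$. It can use either fixed blocks or the analytical planner, and its components do not depend on the block.*

*(b) With any planner of at most $D/100$ steps, deterministic or random, the teacher outputs a string outside the support of $q$ with probability at least $1/2$.*

The distribution interleaves about $\sqrt D$ codes at hidden positions. At all times, a few of the codes are one symbol away from being determined. The student keeps the nearly determined codes in its latent variable. The teacher risks two conflicting symbols whenever it reveals more than one position.

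## 6 Related work

**Capturing dimensional correlations.** The closest bound for mixture denoisers is due to Ahmed et al. (2026). For a single step, they show that the error is at least $\mathrm{TC}-(D-1)\log K$, which becomes vacuous once $K\ge V$. They also show that parity requires exponentially many components in one step. To our knowledge, no earlier result compares multi-step mixture and product samplers on an arbitrary distribution. Denoisers whose latent structure grows with the length, such as probabilistic circuits (I. Li et al., 2026), can have $\kappa$ of order $D$. Our bounds say little about them.

**Convergence of product samplers.** G. Li and Cai (2025) bound the teacher's error in terms of $\Delta$. Chen et al. (2025) and Lavenant and Zanella (2025) express it as the error of a Riemann sum, a representation we use in Appendix A.1. Chen et al. (2025) and Dmitriev et al. (2026a,b) give step bounds in terms of dual total correlation. That quantity is at most $\log K$ for a $K$-component mixture (T. Austin, 2020), so the case $N=1$, $\mathcal E=0$ of Theorem 2(a) is known for finite mixtures. In our results, the data need not be close to any small mixture, and the student may have any error.

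**Pinning.** Conditioning on random coordinates to reduce correlations goes back to Montanari (2008) and Raghavendra and Tan (2012). T. Austin (2020) uses it to *construct* mixtures of near-product measures, with a square-root trade-off similar to ours. Anari et al. (2024) use it for parallel sampling. We use it to *eliminate* a given sequence of adaptively chosen mixtures.

## 7 Conclusion

We have determined the largest gain that a small shared latent variable can give over the exact teacher. It is one step when the error is measured per token, and a quadratic speed-up when it is measured per sequence. In the per-token sense, a better architecture for $\lambda$ or further rounds of distillation can give more only if the latent information grows in proportion to the length.

There are several limitations. At $D=1024$, $V=50257$ and $K=16$, the worst-case excess in Theorem 1(a) is about $0.24$ nats per token. The theorem therefore does not contradict the gains reported at that size, and it does not address metrics such as FID. For random planners, we measure the student's error given the seed, and averaging over the seed can improve its output law. We also do not cover planners that inspect sampled values before choosing which ones to keep. Finally, a learned teacher adds its own prediction error to our bounds.

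## A Proofs for masked diffusion

### A.1 Proof of Theorem 1

**(a)** Let $F(a)=\sum_dH(X^d|Y_a^{\setminus d})$, where $Y_a$ is the pinning of $X$. The function $F$ is continuous and nonincreasing, and $F(0)-F(1)=\Delta$. Extend it by $F(a)=F(1)$ for $a>1$. The teacher's loss on a step from $a$ to $a'$ is $(a'-a)F(a)$.

Now pin the vector $\xi_n$ at rate $u$. A position lies in $B_n$ with probability $w_n$. Each other position is then known, from $W_n$ or from the pinning, independently with probability $a_{n-1}+uw_n$. Summing (3) over $d$ gives
$$w_nF(a_{n-1}+uw_n)\le c_n+i_n(u),$$
where $i_n\ge0$ and $\int_0^1i_n=I_n$ by Lemma 2. We claim that, for every $\eta>0$,
$$\frac{w_n}{\eta}\int_0^\eta F(a_{n-1}+\delta)\,d\delta\le\ell_n+\frac{w_n\kappa}{\eta}.\tag{4}$$
If $\eta\le w_n$, averaging over $u\in[0,\eta/w_n]$ bounds the left side by $c_n+w_nI_n/\eta$. If $\eta>w_n$, monotonicity bounds it by its value at $\eta=w_n$, which is at most $c_n+I_n$. Lemma 1 gives (4) in both cases.

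Consider the left Riemann sum of $F$ on $[0,1+\delta]$ with nodes $0,a_0+\delta,\dots,a_N+\delta$. Its part over $[0,1]$ is the shifted teacher's total loss. Its part over $[1,1+\delta]$ is at least $\delta F(1)$. The teacher's loss is therefore at most
$$\delta\Delta+\sum_nw_nF(a_{n-1}+\delta).$$
By (4), the average of this over $\delta\in[0,\eta]$ is at most $\sum_n\ell_n+\eta\Delta/2+\kappa/\eta$. The teacher's loss attains its minimum over $\delta$. Optimizing over $\eta$ proves (a).

**(b)** Let $Y_u$ be the pinning of $X$, and let $P$ be the set of pinned positions. The teacher reveals $P$ first and then $B_1\setminus P,\dots,B_N\setminus P$. It can compute $B_n$, because it knows $W_n$ by that time. Its total loss is at most
$$uD\log V+\sum_n\sum_dH(\xi_n^d|W_n,Y_u^{\setminus d}).$$
Since $\xi_n^d$ is a function of $(W_n,X^d)$, inequality (3) bounds the inner sum by
$$c_n+\sum_dI(Z_n;X^d|W_n,Y_u^{\setminus d}).$$
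By Lemmas 1 and 2, the average of the loss over $u\in[0,\eta]$ is at most
$$\sum_n\ell_n+\frac\eta2D\log V+\frac R\eta-R\qquad(0<\eta\le1).$$
Take $\eta=\min\{1,\sqrt{2R/(D\log V)}\}$, or $u=0$ if $R=0$. The excess is then at most $\sqrt{2RD\log V}$. Some value of $(\omega,P)$ does at least as well as the average, and fixing it gives a deterministic planner. ∎

### A.2 Proof of Proposition 1

Each summand of $F$ is the expectation of a function of the pinned set with values in $[0,\log V]$. Also, $D_{\rm KL}(\mathrm{Ber}(a+\delta)\|\mathrm{Ber}(a))\le\delta^2/(a(1-a))$. Pinsker's inequality therefore gives
$$F(a)-F(a+\delta)\le\Lambda\delta,\qquad\Lambda=\frac{D^{3/2}\log V}{\sqrt{2a(1-a)}}.$$
Apply (4) to a student step from $a$ to $1$ with loss $\ell$. We obtain
$$(1-a)F(a)-\ell\le(1-a)\Big(\frac{\Lambda\eta}2+\frac\kappa\eta\Big).$$
The infimum of the right side over $\eta$ is $(1-a)\sqrt{2\Lambda\kappa}$, which is at most the stated bound. ∎

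### A.3 Proof of Theorem 2(a)

**The schedule.** Put $M=1+2R/\epsilon$. Let $\Gamma$ contain each integer $a\ge0$ independently with probability $(M+1)/(M+1+a)$. In particular, $0\in\Gamma$. Let $g_a$ be the distance from $a$ to the next larger element of $\Gamma$. The tail probabilities
$$t_k=\mathbb P(g_a>k)=\prod_{l=1}^k\frac{a+l}{M+1+a+l}$$
satisfy $Mt_k=(M+1+a+k)t_k-(M+2+a+k)t_{k+1}$. Summing over $k$ gives $\mathbb Eg_a\le(M+1+a)/M$. Hence
$$\mathbb E[\mathbf 1_{\{a\in\Gamma\}}g_a]\le1+1/M.\tag{5}$$

The teacher orders each block by an independent uniform permutation and numbers its tokens $0,1,\dots$. It starts a new step at each index in $\Gamma$. It thus uses at most $N|\Gamma\cap[0,D)|$ steps, and
$$\mathbb E|\Gamma\cap[0,D)|\le(M+1)\log(D+1)=N'/(3N).$$
Call $\Gamma$ *short* if $N|\Gamma\cap[0,D)|\le N'$. By Markov's inequality, $\Gamma$ is short with probability at least $2/3$.

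**The error.** Condition on $W_n$, and suppose that $m=|B_n|\ge1$. Write $c$ and $I$ for the conditional values of $c_n$ and $I_n$. Let $e(a)$ be the entropy of token $a$ given the ordering and the earlier tokens of the block. By exchangeability, $e$ is nonincreasing. Also, every token $a'\ge a$ has entropy $e(a)$ given the ordering and tokens $0,\dots,a-1$.

Put $f(a)=(e(a)-c/m)_+$. By (3), $f(a)$ is at most the information between $Z_n$ and token $a$, given the ordering and the earlier tokens. The chain rule gives $\sum_af(a)\le I$.

Let $\lfloor a\rfloor_\Gamma$ be the largest element of $\Gamma$ not exceeding $a$. The teacher's loss on the block is
$$\sum_{a<m}e(\lfloor a\rfloor_\Gamma)\le c+I+\sum_{a<m}\big(f(\lfloor a\rfloor_\Gamma)-f(a)\big).$$
The last sum is nonnegative, and by (5) its mean over $\Gamma$ is at most $I/M$.

Average over $W_n$, sum over $n$, and apply Lemma 1. The teacher's error is at most $\mathcal E+\Xi(\Gamma)$, where
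$$\Xi\ge0,\qquad\mathbb E\,\Xi\le R/M\le\epsilon/2.\tag{6}$$
Some short $\Gamma$ therefore has $\Xi\le3\epsilon/4$. Finally, fix a seed and orderings that do at least as well as the average. ∎

### A.4 Proof of Theorem 2(b)

The argument uses accumulated Hellinger distances, in the tradition of Kabanov et al. (1986) and Jayram (2009). Let $h(\mu,\nu)=1-\sum\sqrt{\mu\nu}$. We use the standard inequalities
$$h\le d_{\rm TV},\qquad2h\le D_{\rm KL},\qquad h(\mu,\nu)\le2h(\mu,\rho)+2h(\rho,\nu).$$

Fix a seed with $d_{\rm TV}(q,p^\omega)\le\epsilon$, and write $p=p^\omega$. Use the schedule of Appendix A.3. In this proof $X\sim p$, and expectations also average over the orderings and $\Gamma$.

Number the tokens $j=1,\dots,D$ by block and then by the ordering within the block. Let $p_j$ and $q_j$ be the conditional laws of token $j$ given all earlier tokens, under $p$ and $q$ respectively. Let $\tilde p_j$ and $\tilde q_j$ be the corresponding laws given only the tokens revealed before the step containing $j$. For fixed orderings and $\Gamma$, the teacher's output law is $\tilde q=\prod_j\tilde q_j$.

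**Step 1: the conditionals of $p$ and $q$ are close.** Put $h_j=h(p_j,q_j)$ and $A=\sum_jh_j$. Evaluated at token $j$, the factor $e^{h_j}\sqrt{q_j/p_j}$ has conditional mean $e^{h_j}(1-h_j)\le1$. Thus $\mathbb E[e^A\sqrt{q/p}]\le1$. Since $\mathbb E\sqrt{q/p}\ge1-\epsilon$, we get $\mathbb E[A\sqrt{q/p}]\le\epsilon$. Also $\mathbb P(q(X)<p(X)/4)\le4\epsilon/3$. Hence
$$\mathbb E\min(1,A)\le2\epsilon+4\epsilon/3\le4\epsilon.$$
Let $\chi_j$ be the indicator of $\sum_{k<j}h_k\le1$. Then
$$\mathbb P(A>1)\le4\epsilon,\qquad\mathbb E\sum_j\chi_jh_j\le\mathbb E\min(2,A)\le8\epsilon.\tag{7}$$

**Step 2: they remain close when the context is delayed.** Suppose the step containing $j$ starts with token $k$. Then $\chi_j\le\chi_k$. Given the positions and values of the tokens before $k$, the indicator $\chi_k$ is determined, and the positions of $j$ and $k$ have the same law. So (5) and (7) give
$$\mathbb E\sum_j\chi_jh(\tilde p_j,\tilde q_j)\le(1+1/M)\,\mathbb E\sum_k\chi_kh_k\le16\epsilon.$$
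For the data distribution $p$, the student has zero error and total latent information at most $N\log K$. So (6) gives $\mathbb E\sum_jD_{\rm KL}(p_j\|\tilde p_j)\le\epsilon/2$. Together,
$$S:=\mathbb E\sum_j\chi_jh(p_j,\tilde q_j)\le33\epsilon.$$

**Step 3: from tokens to sequences.** Let $\zeta_j$ be $\sqrt{\tilde q_j/p_j}$ evaluated at token $j$ if $\chi_j=1$, and let $\zeta_j=1$ otherwise. Put $\eta_j=\chi_jh(p_j,\tilde q_j)$. Given the past, $1-\zeta_j$ has mean $\eta_j$ and second moment at most $2\eta_j$.

Define $G_0=1$ and $G_j=\min(1,G_{j-1}\zeta_j)$. Expanding the square of
$$1-G_{j-1}\zeta_j=(1-G_{j-1})+G_{j-1}(1-\zeta_j)$$
gives $\mathbb E(1-G_j)^2\le\mathbb E(1-G_{j-1})^2+2\mathbb E\eta_j$. Therefore $\mathbb E(1-G_D)^2\le2S$.

On the event $A\le1$, we have $G_D^2\le\tilde q(X)/p(X)$. Hence
$$\mathbb E\,d_{\rm TV}(p,\tilde q)=\mathbb E\Big(1-\frac{\tilde q(X)}{p(X)}\Big)_+\le\mathbb P(A>1)+2\,\mathbb E(1-G_D)\le4\epsilon+\sqrt{8S}.$$
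It follows that $\mathbb E\,d_{\rm TV}(q,\tilde q)\le5\epsilon+\sqrt{264\epsilon}\le21.3\sqrt\epsilon$. Conditioning on $\Gamma$ being short costs a factor of at most $3/2$. Fixing $\Gamma$ and the orderings completes the proof. ∎

## B Proofs for continuous-time Markov chains

Let $Q(a,b)$ be the rate from $a$ to $b$, and let $P_r=e^{rQ}$. Each entry of $P_r$ is analytic in $r$, and is either identically zero or positive for all $r>0$. Therefore
$$C_0=\sup\Big\{r\big(|\partial_r\log P_r(a,b)|+\max_x|Q(x,x)|\big):0<r\le T,\ P_r(a,b)>0\Big\}$$
is finite. For a step from $t$ to $s$ and for $v\in(s,t)$, put $\theta(v)=\log\frac{v-s}{t-v}$.

### B.1 Entropy dissipation along a bridge

We differentiate a dissipation, as in the method of Bakry and Émery (1985). No curvature assumption is needed.

**Lemma 3.** *Fix a state $y$, and let $\mu_1\ll\mu_0$ be laws on the states that can reach $y$. Draw a state from $\mu_i$ at time $s$, and run the $Q$-bridge from it to $y$ at time $t$. Let $\mu_{i,v}$ be the law at time $v$, and put $J(v)=-\partial_vD_{\rm KL}(\mu_{1,v}\|\mu_{0,v})$. Then, for all $u,v\in(s,t)$,*
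$$0\le J(v)\le e^{5C_0|\theta(v)-\theta(u)|}J(u).$$

*Proof.* We can write $\mu_{i,v}(a)=\nu_i(a)g(a)$, where $g(a)=P_{t-v}(a,y)$ and $\nu_i$ is a fixed nonnegative combination of the rows of $P_{v-s}$. With primes denoting derivatives in $v$, we have $\nu_i'=\nu_iQ$ and $g'=-Qg$.

For $\alpha\in(0,1)$, put $\nu=(1-\alpha)\nu_0+\alpha\nu_1$, and put $f=(\nu_1-\nu_0)/\nu$ on the support of $\nu$. The supports do not depend on $v\in(s,t)$. Taylor's formula gives
$$D_{\rm KL}(\mu_{1,v}\|\mu_{0,v})=\int_0^1(1-\alpha)\sum_a\nu(a)g(a)f(a)^2\,d\alpha.\tag{8}$$
Let $k(a,b)=\nu(a)Q(a,b)g(b)$ for $a\ne b$. If $k(a,b)>0$, then $\nu g$ is positive at both $a$ and $b$. Direct differentiation gives
$$-\Big(\sum_a\nu gf^2\Big)'=\sum_{a\ne b}k(a,b)\big(f(a)-f(b)\big)^2=:\Psi.$$

Put $\beta=C_0\theta'(v)=C_0/(v-s)+C_0/(t-v)$. The definition of $C_0$ gives
$$|k'|\le\beta k,\qquad\sum_{a\ne b}k(a,b)\le\beta\,\nu(b)g(b)\ \text{ for each }b,\qquad\sum_{b\ne a}k(a,b)\le\beta\,\nu(a)g(a)\ \text{ for each }a.$$
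Moreover, $\nu(b)g(b)f'(b)=\sum_{a\ne b}k(a,b)(f(a)-f(b))$. By the Cauchy–Schwarz inequality, $\sum_b\nu g(f')^2\le\beta\Psi$. Hence both $\sum k(a,b)f'(a)^2$ and $\sum k(a,b)f'(b)^2$ are at most $\beta^2\Psi$. A second use of Cauchy–Schwarz yields
$$|\Psi'|\le\beta\Psi+2\sqrt\Psi\cdot2\beta\sqrt\Psi=5\beta\Psi.$$
By Grönwall's inequality, $\Psi$ satisfies the asserted bound for each $\alpha$. By (8), $J=\int_0^1(1-\alpha)\Psi\,d\alpha$ satisfies it too. ∎

### B.2 Proof of Theorem 3

Constants $C\ge1$ below depend only on $Q$ and $T$. If $|u-v|\le\eta$, a coordinate differs at the two times with probability at most $C\eta$. Fano's inequality gives
$$H(X_u^d|X_v^d)\le C\sqrt\eta.\tag{9}$$
In particular, a teacher step of length at most $\eta$ has error at most $CD\sqrt\eta$.

Fix one student step from $t$ to $s$, with latent variable $Z$, information $I$, and error $\mathcal E_{s,t}$. The proof of Lemma 1 gives $\mathcal E_{s,t}\ge\mathrm{TC}(X_s|X_t,Z)$. By Carathéodory's theorem, we may replace $Z$ by a finitely valued variable with the same $I$ and the same conditional total correlation. We take $Z$ independent of the path given $(X_s,X_t)$. Given $(X_s,X_t,Z)$, the coordinates on $[s,t]$ are then independent bridges.

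**Errors given the latent variable.** Let $s\le v\le u\le t$, and condition all entropies in this paragraph on $(X_t,Z)$. We have
$$H(X_v^d|X_u)\le H(X_v^d|X_u^d)=H(X_v^d)+H(X_u^d|X_v^d)-H(X_u^d),$$
$$H(X_v|X_u)=H(X_v)+\sum_dH(X_u^d|X_v^d)-H(X_u).$$
Summing the first line over $d$ and subtracting the second gives
$$0\le\mathrm{TC}(X_v|X_u,X_t,Z)\le\mathrm{TC}(X_v|X_t,Z)-\mathrm{TC}(X_u|X_t,Z).\tag{10}$$
Over non-overlapping subintervals of $[s,t]$, the middle terms therefore sum to at most $\mathcal E_{s,t}$.

**Removing the latent variable.** For $u,v\in(s,t)$, define
$$J_u(v)=-\partial_v\sum_dI(Z;X_v^d|X_t,X_u^{\setminus d}).$$
Each mutual information is an average of divergences as in Lemma 3. Here $\mu_0$ is the law of $X_s^d$ given $(X_t,X_u^{\setminus d})$, and $\mu_1$ is its law given $Z$ as well. Hence
$$0\le J_u(v)\le e^{5C_0|\theta(v)-\theta(u)|}J_u(u).\tag{11}$$
The function $I(Z;X^1_{u_1},\dots,X^D_{u_D}|X_t)$ is smooth on $(s,t)^D$. Differentiating it along the diagonal gives $J_u(u)=-\partial_uI(Z;X_u|X_t)$. In particular, $\int_s^tJ_u(u)\,du\le I$.

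For $s<v<u<t$, the Markov property of the bridges gives
$$\sum_dI(Z;X_v^d|X_u,X_t)=\int_v^uJ_u(r)\,dr,\qquad I(Z;X_v|X_u,X_t)=\int_v^uJ_r(r)\,dr.$$
Since $\mathrm{TC}(X_v|X_u)=\mathrm{TC}(X_v|X_u,X_t)$, we obtain
$$\mathrm{TC}(X_v|X_u)=\mathrm{TC}(X_v|X_u,X_t,Z)+\int_v^uJ_u(r)\,dr-\int_v^uJ_r(r)\,dr.\tag{12}$$

**(a)** If $\kappa=0$, Lemma 1 shows that the teacher on the student's grid suffices. If $\kappa>D$, the trivial bound $ND\log V$ on its error suffices. Assume that $0<\kappa\le D$.

Let $\eta\in(0,1]$, and draw $\delta$ uniformly from $[\eta,2\eta]$. The teacher uses the node $T$, together with $(t-\delta)_+$ for every student node $t$. Its first step has error at most $CD\sqrt\eta$. So does the shift of any student step of length at most $4\eta$.

For a longer step, put $u=t-\delta$ and $v=s+\eta$. By (9), the shifted step has error at most $\mathrm{TC}(X_v|X_u)+CD\sqrt\eta$. On $[v,u]$ we have $|\theta|\le\log(T/\eta)$. So (10)–(12) give
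$$\mathrm{TC}(X_v|X_u)\le\mathcal E_{s,t}+T(T/\eta)^{10C_0}J_u(u).$$
The mean of $J_u(u)$ over $\delta$ is at most $I/\eta$. The mean total error is thus at most
$$\mathcal E+CND\sqrt\eta+CN\kappa\,\eta^{-10C_0-1}.$$
Take $c=1/(20C_0+3)$ and $\eta=(\kappa/D)^{2c}$, and fix a value of $\delta$ that does at least as well as the mean.

**(b)** Let $A>0$, let $M$ be an integer with $h=2A/M\le1$, and draw $\sigma$ uniformly from $[0,1]$. Insert into $(s,t)$ the nodes $u_0,\dots,u_M$ given by
$$\theta(u_j)=\theta_j:=-A+(j+\sigma)h.$$
The two end intervals have length at most $Te^{1-A}$, so they cost at most $CDe^{-A/2}$.

Put $\rho(\theta)=J_u(u)\,du/d\theta$, so that $\int\rho\le I$. The logarithm of $du/d\theta=(u-s)(t-u)/(t-s)$ is $1$-Lipschitz in $\theta$. With $\gamma=5C_0+1$, inequality (11) gives
$$\mathbb E_\sigma\sum_{j=1}^M\int_{u_{j-1}}^{u_j}J_{u_j}(r)\,dr\le e^{\gamma h}\,\mathbb E_\sigma\sum_{j=1}^Mh\rho(\theta_j)=e^{\gamma h}\int_{-A+h}^{A+h}\rho.$$
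The subtracted terms in (12) sum to $\int_{\theta_0}^{\theta_M}\rho\ge\int_{-A+h}^A\rho$. If $\theta(u)=A$, then (9) gives $\int_A^\infty\rho\le H(X_u|X_t)\le CDe^{-A/2}$.

Combining these bounds with (10), the mean error on $[s,t]$ is at most
$$\mathcal E_{s,t}+(e^{\gamma h}-1)I+CDe^{-A/2}.$$
Take $A=2\log(2CDN/\epsilon)$, and let $M$ be the least integer with $h\le\epsilon/(4\gamma(R+\epsilon))$. Summing over the student's steps gives mean error at most $\mathcal E+\epsilon$. The teacher uses $N(M+2)$ steps, which is within the stated bound. ∎

## C Proofs for the examples

Let $\mathbb F$ be a field with $D\le|\mathbb F|\le2D$, and let $\alpha_1,\dots,\alpha_D\in\mathbb F$ be distinct. A *polynomial of dimension $k$* is a uniformly random polynomial over $\mathbb F$ of degree less than $k$. Any $k$ of its values at distinct points are independent and uniform, and they determine it.

### C.1 Proof of Proposition 2

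Let $r=\lfloor D^{3/4}\rfloor$. Take $D-r$ polynomials of dimension $1$ and one polynomial of each dimension $2,\dots,r$, all independent. Let $X^d$ be the list of their values at $\alpha_d$. We measure information in units of $\log|\mathbb F|$.

Then $\log V=D-1$. The law $q$ is a mixture of $K$ point masses, where
$$\log K=D-r-1+r(r+1)/2=(1+o(1))r^2/2.$$
Thus $\sqrt{2D\log K\log V}=(1+o(1))rD$.

Suppose the teacher's first block has size $m$. A polynomial of dimension $k$ contributes error $m-k$ if $k\le m$, and $D-k$ if $k>m$. For $1\le m\le r$, the total is at least
$$(D-r)(m-1)+(r-m)(D-r)=(D-r)(r-1).$$
For $m=0$ or $m>r$, the polynomials of dimension $1$ alone give at least this much. The error is therefore at least $(1-o(1))rD$ for every seed. ∎

### C.2 Proof of Theorem 4

**The distribution.** Let $g$ be a large even integer, and put
$$b=\lceil200\log g\rceil,\qquad L=bg,\qquad N=g/2,\qquad D=LN.$$
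There are $L$ labels, each with its own independent polynomial $P_l$. For each $k\in\{1,\dots,g\}$, exactly $b$ of these polynomials have dimension $k$. Draw independent uniform labels $l_1,\dots,l_D$, and set
$$X^d=\big(l_d,P_{l_d}(\alpha_d)\big).$$
Then $V=L|\mathbb F|\le D^2$ and $N\le\sqrt D$.

A label of dimension $k$ that has been revealed $n$ times has *deficiency* $(k-n)_+$. Given a consistent context, the unrevealed labels are independent and uniform. The polynomials are independent, and each is uniform on an affine space whose dimension is its deficiency. Call a label *critical* if its deficiency is $1$, and *near* if its deficiency lies in $[1,b]$.

**Counting labels.** Consider $j$ independent uniform labels, with $1\le j\le D$. An event about their counts has probability at most $e\sqrt j$ times its probability for independent $\mathrm{Poisson}(j/L)$ counts (Mitzenmacher and Upfal, 2005, Corollary 5.9).

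For Poisson counts, the number of critical labels has mean $b\,\mathbb P(\mathrm{Poisson}(j/L)<g)\ge b/2$, since $j/L\le g/2$. The number of near labels has mean at most $b^2$. Chernoff bounds give
$$\mathbb P(\text{fewer than }b/4\text{ critical labels})\le e\sqrt D\,e^{-b/16},\tag{13}$$
$$\mathbb P(\text{more than }2b^2\text{ near labels})\le e\sqrt D\,e^{-b^2/3}.\tag{14}$$
For $j=0$, neither event occurs.

**(a)** Use $N$ fixed blocks of size $L$, or the analytical planner with $w_n=1/N$. If there are more than $2b^2$ near labels, the student copies the teacher. Otherwise, its latent variable is a posterior sample of the polynomials of the near labels. Hence $\log K\le2b^3\log|\mathbb F|=O(\log^4D)$.

Given the latent variable, each position draws a uniform label. If that label is near or has deficiency zero, the position evaluates its polynomial. Otherwise it draws a uniform value.

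Let $X\sim q$. Suppose that every step starts with at most $2b^2$ near labels, and that no label occurs more than $b$ times in one block. Then the values drawn uniformly by the student are also independent and uniform under $q$, so $p^\omega(X)=q(X)$. By (14) and a union bound, this condition fails with probability at most
$$Ne\sqrt D\,e^{-b^2/3}+NL/b!,$$
which decays faster than any power of $D$. On the whole support of $q$, we have $p^\omega\ge V^{-D}$. The error is therefore at most $D\log V$ times the failure probability, which is $o(1)$.

**(b)** Say that a step *overshoots* if some label of positive deficiency occurs in it more often than that deficiency. Before the first overshoot, the context is consistent. At the first overshoot, the teacher draws the values for the offending label independently and uniformly. They are inconsistent with probability at least $1-1/|\mathbb F|$.

Up to and including that step, the labels are independent and uniform, whichever positions the planner chooses. We may therefore read them from a sequence of $D$ labels drawn in advance. By (13), with probability $1-o(1)$, every prefix of this sequence leaves at least $b/4$ critical labels.

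Consider a step of size $m\ge2$ that starts with at least $b/4$ critical labels, and put $m'=\min(m,L)$. A given label occurs at least twice with probability at least
$$\binom{m'}2L^{-2}(1-1/L)^{m'-2}\ge\frac{m'^2}{4eL^2}.$$
Multinomial counts $n_l$ satisfy $\mathbb P(n_l\le a_l\text{ for all }l)\le\prod_l\mathbb P(n_l\le a_l)$ (Mallows, 1968). Since $L^2=2bD$, the step avoids an overshoot with probability at most $e^{-\psi(m)}$, where
$$\psi(m)=\mathbf 1_{\{m\ge2\}}\frac{\min(m,L)^2}{90D}.$$

Let $m_1,m_2,\dots$ be the step sizes. Each is chosen before the labels of its step are drawn. Let $A_n$ be the event that none of the first $n$ steps overshoots and that each of them starts with at least $b/4$ critical labels. Then $\mathbf 1_{A_n}\exp(\sum_{k\le n}\psi(m_k))$ is a supermartingale.

Every complete run with at most $D/100$ steps has $\sum_n\psi(m_n)\ge1$. Indeed, if some $m_n>L$, that term alone equals $b/45\ge1$. Otherwise, the steps of size at least two cover at least $0.99D$ positions, and Cauchy–Schwarz gives $\sum_{m_n\ge2}m_n^2\ge98D$.

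The probability of no overshoot is therefore at most $e^{-1}+o(1)$. For large $g$, the output lies outside the support of $q$ with probability at least $1/2$. ∎
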